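# A Sharp Oversampling Rate for Greedy Signal Sampling on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Poincaré inequality can certify that a set of nodes determines every bandlimited signal, but it does not say how to find a small such set. The graphon sampling algorithm of Le, Ruiz and Jegelka uses a greedy heuristic: find the smoothest signal that vanishes on the current samples, and sample where it is largest. We determine the worst-case performance of this rule up to absolute constants. If $k$ nodes certify bandwidth $\mu\le 1/2$ on a weighted graph of minimum degree $\delta$, then the rule certifies bandwidth $\mu-\eta$ with
$$O\Big(k\Big[\big(\log\log\tfrac1\eta\big)^2+\tfrac1{\delta\eta}\Big]\Big)$$
nodes, and both terms are necessary. The bound involves neither the size of the graph nor a spectral gap. In the graphon limit the second term vanishes, and the worst-case loss of bandwidth after $m$ steps is $\exp(-\exp\Theta(\sqrt{m/k}))$. We also give a guarantee without oversampling, and show that the greedy sets transfer along convergent graph sequences.

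## 1 Introduction

Measuring a signal at every node of a large network is often too expensive. When the signal is smooth, a small set of nodes may determine it, and sampling theory provides tests that recognize such sets. Searching all sets for the smallest one that passes a test is infeasible, so in practice nodes are chosen one at a time. This paper asks what that costs.

**Poincaré inequalities.** Pesenson (2008) showed that if signals vanishing on a set $U$ obey a Poincaré inequality, then $U$ is a uniqueness set up to a bandwidth given by the constant. Le, Ruiz and Jegelka (2024) extended this test to graphons. They noted that using it to find a sampling set could require examining every candidate.

**Greedy sampling.** Their algorithm instead coarsens the graphon and applies a heuristic of Anis, Gadde and Ortega (2014; 2016). In the form they describe, it finds a signal of least total variation that vanishes on the current set, and adds the node where that signal is largest. The inequality and the algorithm together suggest a question.

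**Problem 1.** *Suppose that some set of a given size passes the Poincaré test at a given bandwidth. How much larger must the greedy set be to certify nearly the same bandwidth?*

**Current limitations.** The consistency results of Le et al. concern Gaussian elimination on well-separated mixture models. The greedy rule itself is motivated by first-order perturbation of an eigenvalue, which gives little control when many eigenvalues are close together. We know of no earlier bound comparing its output with an optimal set.

**Contributions.**

1. We bound the oversampling of the greedy rule on every weighted graph, independently of the number of nodes (Thm. 1). On graphons, coming within $\eta$ of the optimum costs a factor $O((\log\log 1/\eta)^2)$.
2. We show that on graphs of large minimum degree the rule achieves a constant fraction of the optimal bandwidth without oversampling. The guaranteed fraction tends to $1-1/e$ at low bandwidth (Thm. 2).
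3. We prove that the rate in Thm. 1 is sharp, including the square on the iterated logarithm (Thm. 3).
4. We deduce that the intervals chosen on a coarsened graphon form a stable uniqueness set of nearly the least certifiable measure, without any clustering assumption (Thm. 4).

### 1.1 Related Work

**Graph signal sampling.** Anis et al. (2014; 2016) introduced greedy rules based on powers of the Laplacian. We study the first power. Chamon and Ribeiro (2018) analyze a different greedy method, which minimizes mean-square error, through approximate supermodularity. Parada-Mayorga and Ribeiro (2024) study removable sets on graphons and reuse sampling sets along graph sequences.

**Eigenvalue optimization by node deletion.** For the combinatorial Laplacian, Zhou, Wang, Li and Zhang (2021) show that maximizing the smallest grounded eigenvalue is NP-hard and that the objective is not submodular. They propose an eigenvector heuristic. Saha et al. (2015) reduce the adjacency spectral radius to within $1+\varepsilon$ of a target. For fixed $\varepsilon$, their walk-based algorithms pay factors $O(\log n\log\Delta)$ and $O(\log n)$, where $\Delta$ is the maximum degree. They also show that an eigenvector heuristic for deleting *edges* can lose a polynomial factor. Our Prop. 2 shows that adaptive eigenvector deletion of *nodes* behaves very differently. Our subject is this particular rule, rather than the approximability of the optimization problem.

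**Connections with other techniques.** Pivoting on the largest entry of an extremal vector also appears in rank-revealing QR factorization (Chan, 1987). The constant $1-1/e$ is familiar from submodular maximization (Nemhauser, Wolsey and Fisher, 1978). Our upper bound uses Schur complements and the dyadic decomposition behind the Rademacher–Menshov theorem. Our lower bound is modeled on the Hilbert matrix, which shows that triangular truncation can increase an operator norm by a logarithmic factor (Kwapień and Pełczyński, 1970).

## 2 Preliminaries

### 2.1 Graph Signal Processing

**Setup.** A weighted graph on a finite set $V$ has a symmetric adjacency matrix $A$ with entries in $[0,1]$. Loops are allowed. We write $D=\operatorname{diag}(A\mathbf 1)$ and assume that the minimum degree $\delta$ is positive. The normalized adjacency is $T=D^{-1/2}AD^{-1/2}$, and the normalized Laplacian is $L=I-T$. We have $\|T\|=1$ and, for each node $u$,
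$$\|Te_u\|^2=\sum_v\frac{A_{uv}^2}{d_ud_v}\le\frac1\delta. \tag{1}$$

**Total variation and uniqueness sets.** The total variation of a signal $x$ is $\langle x,Lx\rangle$. The Paley–Wiener space $PW_\lambda$ is spanned by the eigenvectors of $L$ with eigenvalue at most $\lambda$. A set $U$ is a uniqueness set for $PW_\lambda$ if no nonzero member of that space vanishes on $U$.

### 2.2 Graphon Signal Processing

**Graphons and their Laplacians.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We assume throughout that its degree $d(u)=\int W(u,v)\,dv$ is bounded away from zero. Then the kernel $W(u,v)/\sqrt{d(u)d(v)}$ defines a compact operator $T$ of norm one on $L^2[0,1]$, and the definitions above apply with $L=I-T$.

**Coarsening.** The $q$-node coarsening of $W$ is the weighted graph obtained by averaging $W$ over products of $q$ equal intervals. Conversely, a weighted graph induces a step graphon, with one interval for each node.

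**The doubled graphon.** For $S\subset[0,1]$, let $\mathcal N(S)$ consist of the points $v\notin S$ with $\int_SW(u,v)\,du>0$. Le et al. form a graphon $\Gamma(S)$ by gluing two copies of $S\cup\mathcal N(S)$ along $\mathcal N(S)$. The constant in their Poincaré inequality is $1/\lambda_1(\Gamma(S))$, where $\lambda_1$ is the smallest nonzero Laplacian eigenvalue.

## 3 Greedy Sampling and Certified Bandwidth

We compare sampling sets through their Dirichlet eigenvalue.

**Definition 1 (Certified bandwidth).** For a set $U$ with complement $S$, in a graph or graphon, let
$$\mu(U)=1-\|\mathbf 1_ST\mathbf 1_S\|.$$

The kernel of $T$ is nonnegative, so $\mu(U)$ is the least total variation of a unit signal supported on $S$, whenever such signals exist. It increases with $U$. The following facts are standard in substance (see Pesenson, 2008; Anis et al., 2016), and App. A includes a proof.

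**Proposition 1.** *Suppose $\mu=\mu(U)>0$. Then $\|x\|\le\mu^{-1}\|Lx\|$ for all $x$ supported on $S$. For $0\le\lambda<\mu$, the set $U$ is a uniqueness set for $PW_\lambda$, and*
$$\|x\|\le\frac{\sqrt3}{\sqrt\mu-\sqrt\lambda}\,\|x\mathbf 1_U\|\qquad(x\in PW_\lambda).$$
*On a graphon, if also $\mu<1$, then $\lambda_1(\Gamma(S))\le\mu$.*

Thus $\mu(U)$ is at least as strong a certificate as the one supplied by the doubled graphon.

**Definition 2 (Greedy run).** Start with $U_0=\emptyset$. At step $t$, choose a unit signal $x$ of least total variation among those vanishing on $U_{t-1}$. Choose $u_t$ maximizing $|x(u)|$, and set $U_t=U_{t-1}\cup\{u_t\}$. The run *reaches* $\lambda$ at the first $m$ with $\mu(U_m)\ge\lambda$.

All our results hold for every way of breaking ties. Problem 1 now takes a precise form.

**Problem 2.** *Consider weighted graphs of minimum degree at least $\delta$, and sets $O$ with $\eta<\mu(O)\le1/2$. Let $R(\eta,\delta)$ be the supremum of $m/|O|$, where $m$ is the step at which a greedy run reaches $\mu(O)-\eta$. What is the order of $R(\eta,\delta)$?*

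## 4 Main Results

Below, $C$ and $c$ denote positive absolute constants, and $\log$ has base two.

### 4.1 Oversampling bounds

Our first result applies at every bandwidth.

**Theorem 1 (Greedy oversampling).** *Let $\lambda,\eta>0$. Suppose that a weighted graph of minimum degree $\delta$ has a set $O$ of $k$ nodes with $\mu(O)\ge\lambda+\eta$. Then every greedy run reaches $\lambda$ within*
$$Ck\left[\Big(\log\log\frac4\eta\Big)^2+\log\frac1{1-\lambda}+\frac1{(1-\lambda)\delta\eta}\right]$$
*steps.*

Solving for $\eta$ shows that, when $\mu(O)\le1/2$ and $m\ge Ck$,
$$\mu(O)-\mu(U_m)\le\exp\!\big(-\exp(c\sqrt{m/k})\big)+\frac{Ck}{\delta m}.$$

The proof is in App. B and has two parts. First, we take pointwise maxima of the eigenvectors encountered during the run. This avoids eigenvector perturbation and shows that, for large $\delta$, the remaining gap halves every $O(k)$ steps. Second, we show that $N$ successive halvings together cost only $O(k\log^2N)$ steps. Since $N$ is about $\log(1/\eta)$, this gives the stated rate.

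The first part also gives explicit constants, which are more informative when $m$ is close to $k$.

**Theorem 2 (Moderate oversampling).** *Fix $0<\lambda<\mu_*\le1$ and $\zeta>0$. There is $\delta_0=\delta_0(\lambda,\mu_*,\zeta)$ with the following property. If $\delta\ge\delta_0$ and some set of $k$ nodes has certified bandwidth at least $\mu_*$, then every greedy run reaches $\lambda$ within*
$$k\left(\ln\frac{\mu_*}{(1-\lambda)(\mu_*-\lambda)}+\zeta\right)$$
*steps.*

For large $\delta$, therefore, $k$ greedy steps reach any fixed $\lambda<\mu_*$ with $(1-\lambda)(1-\lambda/\mu_*)>1/e$. This includes every $\lambda<(1-e^{-1/2})\mu_*$. As $\mu_*\to0$, the threshold is $(1-1/e-O(\mu_*))\mu_*$.

### 4.2 Sharpness of the rate

The slow growth in Thm. 1 might suggest that constant oversampling suffices on graphons. It does not.

**Theorem 3 (Lower bounds).** *Let $\eta>0$ be sufficiently small.*

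*(a) There are a connected step graphon $W$, a union of its steps $O$ with $\eta<\mu(O)<1/2$, and an integer $q_0$ with the following property. For every multiple $q$ of $q_0$, every greedy run on the $q$-node coarsening of $W$ needs at least*
$$c\,\big(\log\log\tfrac1\eta\big)^2\,q|O|$$
*steps to reach $\mu(O)-\eta$. Here $|O|$ is Lebesgue measure.*

*(b) For every integer $\delta\ge1$ with $\delta\eta\le1/512$, there is a weighted graph of minimum degree at least $\delta$ with a node $o$ such that $\eta<\mu(\{o\})<1/2$, and every greedy run needs more than $1/(1024\,\delta\eta)$ steps to reach $\mu(\{o\})-\eta$.*

The proof is in App. C. In (a), the set $O$ serves $N$ communities of very different sizes, and the greedy rule deals with them one at a time. It samples each community heavily, and only then samples the part of $O$ that no later community needs. A typical point of $O$ serves order $\log^2N$ communities, and the rule pays for each of them separately.

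The minimum degree in (a) tends to infinity with $q$. Thms. 1 and 3 therefore answer Problem 2.

**Corollary 1.** *Uniformly over $\delta\ge1$ and sufficiently small $\eta$,*
$$R(\eta,\delta)=\Theta\Big(\big(\log\log\tfrac1\eta\big)^2+\tfrac1{\delta\eta}\Big).$$

## 5 Algorithm

We now apply Thm. 1 to the interval-selection stage of the algorithm of Le et al., with a stopping rule added. The inputs are a bandwidth $\lambda>0$ and a margin $\eta>0$.

1. Approximate $W$ by a weighted graph $G_q$ on $q$ nodes, for example its coarsening.
2. Run the greedy rule on $G_q$ until it reaches $\lambda+\eta/3$.
3. Return the union $U^{(q)}\subset[0,1]$ of the selected intervals.

**Theorem 4 (Graphon sampling and transfer).** *Suppose that the graphons induced by $G_q$ converge to $W$ in cut norm, and that $G_q$ has minimum degree at least $d_0q$ for a fixed $d_0>0$. Let $O$ be any measurable set with $\mu_W(O)\ge\lambda+\eta$. For all sufficiently large $q$,*
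$$\mu_W(U^{(q)})\ge\lambda+\frac\eta4,\qquad |U^{(q)}|\le C|O|\left[\Big(\log\log\frac4\eta\Big)^2+\log\frac1{1-\lambda}\right].$$
*Moreover, whenever $q$ and $n$ are both sufficiently large, the nodes of $G_n$ whose intervals meet $U^{(q)}$ have certified bandwidth at least $\lambda+\eta/4$.*

The proof is in App. D. By Prop. 1, these sets are stable uniqueness sets for $PW_\lambda$. Their construction takes one extremal eigenvector computation, of dimension at most $q$, per selected interval.

**Scope.** The comparison is with sets of large certified bandwidth. Smaller uniqueness sets without this certificate may exist. Thm. 4 retains all nodes in the selected intervals, so it does not cover the further thinning used by Le et al. Our proofs use the nonnegativity of $T$ and do not cover rules based on higher powers of $L$.

## A Extra Notation and the Poincaré Inequality

We write $M_{X,Y}$ for a submatrix and abbreviate $M_{X,X}$ to $M_X$. For a signal $x$, put $x_O=x\mathbf 1_O$. If $M\succeq0$, put $\|x\|_M^2=\langle x,Mx\rangle$. We use two facts about entrywise nonnegative matrices: their norm is monotone in the entries, and in the symmetric case it equals the largest eigenvalue.

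Suppose $M\succeq0$, $a\ge0$, and $\|y\|_M^2\ge a\|y\|^2$ for all $y$ vanishing on $O$. Then
$$a\|x\|^2\le a\|x_O\|^2+(\|x\|_M+\|x_O\|_M)^2.$$
The triangle inequality in $\mathbb R^2$ gives
$$\sqrt a\,\|x\|\le\|x\|_M+\big(a\|x_O\|^2+\|x_O\|_M^2\big)^{1/2}. \tag{2}$$

*Proof of Prop. 1.* For $x$ supported on $S$, we have $\mu\|x\|^2\le\langle x,Lx\rangle\le\|x\|\|Lx\|$. For $x\in PW_\lambda$, apply (2) with $M=L$, $O=U$ and $a=\mu$. The stability bound follows from $\|x\|_L\le\sqrt\lambda\|x\|$, $\|L\|\le2$ and $\mu\le1$, and it implies uniqueness.

If $0<\mu<1$, compactness gives an eigenfunction $x$ of $\mathbf 1_ST\mathbf 1_S$ with eigenvalue $1-\mu$. Extend it to $\Gamma(S)$ by $-x$ on the second copy of $S$ and by zero on $\mathcal N(S)$. Doubling preserves degrees on $S$, and the contributions of the two copies cancel on $\mathcal N(S)$. The extension is thus a Laplacian eigenfunction with the nonzero eigenvalue $\mu$. ∎

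## B Proofs from Section 4.1

In this appendix $T$ is any symmetric matrix with nonnegative entries. Put
$$\rho=\|T\|,\qquad \sigma=\max_u\|Te_u\|.$$
Greedy runs are defined as before, by maximizing $\langle x,Tx\rangle$. Let $S_t=V\setminus U_{t-1}$ and $\theta_t=\|T_{S_t}\|$. The sequence $\theta_t$ is nonincreasing.

If $x$ is the maximizer used at step $t$, then $|x|$ is also a maximizer. Hence $f_t=|x|/\|x\|_\infty$ satisfies
$$0\le f_t\le\mathbf 1_{S_t},\qquad f_t(u_t)=1,\qquad Tf_t=\theta_tf_t\ \text{ on }S_t. \tag{3}$$

Fix a set $O$ with $|O|\le k$ and $\|T_{V\setminus O}\|\le\tau$. We may always discard an initial segment of the run and restrict $T$ and $O$ to the surviving nodes. This preserves the hypotheses.

### B.1 The number of steps in a spectral interval

**Lemma 1.** *Let $\tau<z\le z'$, and let $r$ be the number of steps with $z\le\theta_t\le z'$. Then*
$$\sqrt r\le\frac{\sqrt{(2z'-\tau)k}}{\sqrt{z'-\tau}-\sqrt{z'-z}}\left(\sqrt{\frac{z'-z}{z}}+\frac{\min(\sigma,z')}{z}\right).$$

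*Proof.* Discard the earlier steps, so that the steps in question are $1,\dots,r$ and $\|T\|\le z'$. Every column of $T$ now has norm at most $s=\min(\sigma,z')$.

**Step 1: Take pointwise maxima.** Define
$$F_t=\max_{t\le j\le r}f_j,\qquad F_{r+1}=0,\qquad \Delta_t=F_t-F_{t+1}\ge0.$$
By (3), $Tf_j\ge zf_j$ at every node. Since $T$ is nonnegative, $TF_t\ge zF_t$ as well. Also, $F_t(u_t)=1$ and $F_{t+1}(u_t)=0$.

Let $E(x)=\langle x,(T-z)x\rangle$. The three vectors $\Delta_t$, $(T-z)F_t$ and $(T-z)F_{t+1}$ are nonnegative, so
$$\begin{aligned}
E(F_t)-E(F_{t+1})&=\langle\Delta_t,(T-z)(F_t+F_{t+1})\rangle\\
&\ge(TF_{t+1})(u_t)\\
&=(TF_t)(u_t)-(T\Delta_t)(u_t)\ \ge\ z-s\|\Delta_t\|.
\end{aligned}$$
Write $F=F_1=\sum_t\Delta_t$. Nonnegativity gives $\sum_t\|\Delta_t\|^2\le\|F\|^2$. Summing over $t$ and applying Cauchy–Schwarz,
$$zr\le(z'-z)\|F\|^2+s\sqrt r\,\|F\|.$$
It follows that
$$\sqrt r\le\|F\|\Big(\sqrt{(z'-z)/z}+s/z\Big).$$

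**Step 2: Bound $\|F\|$ using $O$.** Apply (2) with $M=z'-T$ and $a=z'-\tau$. Since $TF\ge zF$, we have $\|F\|_M^2\le(z'-z)\|F\|^2$. Since $0\le F\le1$, we have $\|F_O\|^2\le k$ and $\|F_O\|_M^2\le z'k$. Therefore
$$\big(\sqrt{z'-\tau}-\sqrt{z'-z}\big)\|F\|\le\sqrt{(2z'-\tau)k}.$$
Combining the two steps proves the lemma. ∎

*Proof of Thm. 2.* Put $\tau=1-\mu_*$. Divide $[1-\lambda,1]$ into intervals $[z,z+h]$ of equal length. By Lemma 1 and (1), the number of steps needed, divided by $k$, is at most
$$\sum_z\frac{2z+2h-\tau}{(\sqrt{z+h-\tau}-\sqrt h)^2}\left(\sqrt{\frac hz}+\frac1{z\sqrt\delta}\right)^2.$$
As $\delta\to\infty$ and then $h\to0$, this tends to
$$\int_{1-\lambda}^1\frac{2z-\tau}{z(z-\tau)}\,dz=\ln\frac{\mu_*}{(1-\lambda)(\mu_*-\lambda)}.$$
Choose $h$ and then $\delta_0$ so that the error is at most $\zeta$. ∎

### B.2 Many halvings together

Normalize $\tau=1$. For $i\in\mathbb Z$, put $z_i=1+2^{-i}$. *Phase $i$* consists of the steps with $z_i<\theta_t\le z_{i-1}$. A phase may be empty.

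**Lemma 2.** *If $N\ge1$ and $2^N\sigma^2\le1/8$, then phases $1,\dots,N$ contain at most $k+256k(1+\log N)^2$ steps in total.*

*Proof.* Discard all earlier phases, so that $\|T\|\le2$. Let $Y$ be the set of nodes outside $O$ chosen in phases $1,\dots,N$, and let $J=V\setminus(Y\cup O)$. Every node of $J$ survives these phases. It suffices to show $|Y|\le256k(1+\log N)^2$.

**Step 1: Eliminate $J$.** Since $\|T_J\|\le1$, for $z>1$ we can define the following matrices on $Y\cup O$:
$$K(z)=T_{Y\cup O,J}\,(z-T_J)^{-1}\,T_{J,Y\cup O},\qquad H(z)=T_{Y\cup O}+K(z).$$
The matrix $K(z)$ is positive semidefinite. Its Neumann series shows that its entries are nonnegative and nonincreasing in $z$.

For $X\subset Y\cup O$ we have the implication
$$\|T_{X\cup J}\|\le a\le z\quad\Longrightarrow\quad\|K(z)_X\|\le\|H(z)_X\|\le a. \tag{4}$$
Indeed, $a-H(z)_X$ is a Schur complement of the positive semidefinite matrix
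$$\begin{pmatrix}a-T_X&-T_{X,J}\\-T_{J,X}&z-T_J\end{pmatrix}.$$
In particular, $\|K(z)_Y\|\le\|H(z)_Y\|\le1$ for every $z>1$.

Let $O_i$ be the part of $O$ that survives all phases before $i$. Then $\|T_{O_i\cup J}\|\le z_{i-1}$, so (4) gives $\|K(z_{i-1})_{O_i}\|\le2$. For $x\le1$ we have $(z_i-x)^{-1}\le2(z_{i-1}-x)^{-1}$. Hence $K(z_i)\preceq2K(z_{i-1})$, and $\|K(z_i)_{O_i}\|\le4$.

The norm of an off-diagonal block of a positive semidefinite matrix is at most the geometric mean of the norms of the two diagonal blocks. Thus
$$\|H(z_i)_{Y,O_i}\|\le\|T\|+\sqrt{1\cdot4}\le4. \tag{5}$$

**Step 2: Sum the eigenvector equations.** Suppose $u_t\in Y$ is chosen in phase $i$. Eliminating the coordinates in $J$ from (3) gives
$$\begin{aligned}
1\le\theta_t&=\sum_{v\in Y\cup O}H(\theta_t)_{u_t,v}\,f_t(v)\\
&\le\sum_{v\in Y\cap S_t}H(z_N)_{u_t,v}+\sum_{o\in O_i}H(z_i)_{u_t,o}.
\end{aligned} \tag{6}$$
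Sum this over $u_t\in Y$. The first sum on the right counts each unordered pair in $Y$ once, including the diagonal. Each diagonal entry of $H(z_N)$ is at most $\sigma+2^N\sigma^2\le1/2$. The first sum therefore contributes
$$\tfrac12\mathbf 1^\top H(z_N)_Y\mathbf 1+\tfrac12\operatorname{tr}H(z_N)_Y\le\tfrac34|Y|.$$

For $u\in Y$, let $i(u)$ be its phase. For $o\in O$, let $j(o)$ be the largest $j\le N$ with $o\in O_j$. Define the $Y\times O$ matrix
$$B_{u,o}=H(z_{i(u)})_{u,o}\,\mathbf 1\{i(u)\le j(o)\}.$$
Then (6) yields
$$\tfrac14|Y|\le\mathbf 1^\top B\mathbf 1\le\|B\|\sqrt{k|Y|}. \tag{7}$$

**Step 3: Decompose the triangle.** Every interval of positive integers $[i,j]$ contains a unique integer $\ell$ of largest 2-adic valuation. If that valuation is $v$, the pairs $(i,j)$ assigned to $\ell$ form the rectangle
$$\ell-2^v<i\le\ell\le j<\ell+2^v.$$
The corresponding block of $B$ is entrywise bounded by a submatrix of $H(z_\ell)_{Y,O_\ell}$. By (5), its norm is at most $4$.

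For fixed $v$, these blocks have disjoint rows and disjoint columns, so their sum also has norm at most $4$. There are at most $1+\log N$ values of $v$. Hence $\|B\|\le4(1+\log N)$, and (7) completes the proof. ∎

### B.3 Proof of Theorem 1

**Proposition 2.** *Let $0<\tau\le\rho$ and $0<\varepsilon\le1$. The number of steps with $\theta_t>(1+\varepsilon)\tau$ is at most*
$$Ck\left[\Big(\log\log\frac4\varepsilon\Big)^2+\log\frac\rho\tau+\frac{\min(1,\sigma^2/\tau^2)}{\varepsilon}\right].$$

*Proof.* Rescale so that $\tau=1$, and put $s=\min(1,\sigma)$ and $I=\lceil\log(1/\varepsilon)\rceil$. Only phases $i\le I$ matter. Lemma 1 with $z=z_i$ and $z'=z_{i-1}$ bounds the length of phase $i$ by $Ck$ for $i\le0$, and by $Ck(1+2^is^2)$ for $i\ge1$. At most $1+\log\rho$ phases with $i\le0$ are nonempty.

Let $N$ be the largest integer in $[1,I]$ with $2^N\sigma^2\le1/8$, or $N=0$ if there is none. By Lemma 2, phases $1,\dots,N$ contribute $O(k(\log\log(4/\varepsilon))^2)$. For $N<i\le I$ we have $2^is^2>1/8$, so these phases contribute
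$$O\Big(ks^2\sum_{i\le I}2^i\Big)=O(ks^2/\varepsilon).\qquad∎$$

*Proof of Thm. 1.* Here $\rho=1$ and $\eta\le1-\lambda$. Apply Prop. 2 with
$$\tau=1-\lambda-\eta/2,\qquad \varepsilon=\eta/(2\tau).$$
Then $\|T_{V\setminus O}\|\le\tau$ and $(1+\varepsilon)\tau=1-\lambda$. The bound follows from $\tau\ge(1-\lambda)/2$, $\eta/2\le\varepsilon\le1$ and (1). ∎

## C Proofs from Section 4.2

We construct nonnegative matrices and then turn them into graphs. Let $M$ be symmetric, nonnegative and irreducible, with Perron eigenvalue $\rho$ and positive eigenvector $\phi$. The weights
$$A_{uv}=\alpha\,\phi_uM_{uv}\phi_v \tag{8}$$
lie in $[0,1]$ for small $\alpha>0$. They give degrees $\alpha\rho\phi_u^2$, so the normalized adjacency is $M/\rho$. The same construction applies to step kernels.

### C.1 An overlapping family of sets

Let $h_x=\sum_{j=1}^x1/j$, with $h_0=0$, and let $w(x)=(1+x)^{-1/2}$. There is an absolute constant $C_0\ge1$ such that
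$$\sum_{j\ge0}\frac{h_{x+j}^{\,i}}{x+j}\,w(j)\le C_0\,h_x^{\,i}\,w(x)\qquad(x\ge1,\ i=1,2). \tag{9}$$
To see this, use $h_{x+j}\le h_x(1+\ln(1+j/x))$ and divide by $h_x^i$. The terms with $j\le x$ contribute at most $4x^{-1}\sum_{j\le x}w(j)$. The others contribute at most $\sum_{j>x}(1+\ln(2j/x))^2j^{-3/2}$. Both quantities are $O(x^{-1/2})$.

Fix a rational number $0<\kappa\le1/(24C_0^2)$, and put $p(x)=\kappa h_x/x$ for $x\ge1$. From $h_x\le2\sqrt x$, (9), and $h_j^2-h_{j-1}^2\le2h_j/j$, we obtain
$$p(x)\le\frac{w(x)}8,\qquad \sum_{j\ge1}p(x+j)w(j)\le\frac12,\qquad \sum_{j=1}^xp(j)\ge\frac\kappa2h_x^2. \tag{10}$$
Two applications of (9) also give
$$\sum_{\ell\ge1}p(x+\ell)\sum_{j\ge0}p(\ell+j)w(j)\le C_0^2\kappa^2h_x^2w(x)\le\frac\kappa4h_x^2w(x). \tag{11}$$

In the next lemma and in App. C.2, $|\cdot|$ denotes mass.

**Lemma 3.** *For each $N$, there is a finite set $O=O_1\sqcup\dots\sqcup O_N$, whose points have positive rational masses, with $|O_r|=1$ for all $r$. It has subsets $E_s$ with $O_s\subset E_s\subset O_{\ge s}$ such that:*

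*(i) for $s<r$, $\ p(r-s)/2\le|E_s\cap O_r|\le p(r-s)$;*

*(ii) for distinct $s,s'<r$, $\ |E_s\cap E_{s'}\cap O_r|\le p(r-s)p(r-s')$;*

*(iii) for $o\in O_r$ and $t\le r$, $\ \sum_{s\le t:\,o\in E_s}w(t-s)\le3$.*

*Proof.* Give $\Omega=\{0,1\}^N$ the product measure with $\Pr(\omega_x=1)=p(x)$. Say that $\omega$ *keeps* $x$ if
$$\omega_x=1\quad\text{and}\quad\sum_{j=1}^{N-x}\omega_{x+j}w(j)\le1.$$
Set $O_r=\{r\}\times\Omega$ and
$$E_s=O_s\cup\{(r,\omega):r>s,\ \omega\text{ keeps }r-s\}.$$
Independence, Markov's inequality and (10) give (i). Independence gives (ii).

For (iii), the term $s=r$, if present, contributes at most $1$. Among the other terms, let $s_0$ be the largest index. It contributes at most $1$. A term $s=s_0-j$ contributes at most $\omega_{r-s_0+j}w(j)$, and these sum to at most $1$ because $\omega$ keeps $r-s_0$. ∎

By (i) and (10),
$$|E_s\cap O_{\le t}|\ge1+\frac\kappa4h_{t-s}^2\qquad(s\le t\le N). \tag{12}$$

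### C.2 Proof of Theorem 3(a)

**Step 1: Construct the graphon.** Let $N$ be large and put $b=N^4$. To the space $O$ of Lemma 3, add blocks $P_s$ and $Q_s$, for $1\le s\le N$, of masses
$$|P_s|=b^{4s},\qquad |Q_s|=b^{4s+2}.$$
Define a symmetric kernel $\mathcal K$ by the following values and their reflections, and set it to zero elsewhere:
$$\mathcal K=\begin{cases}
1/|P_s|&\text{on }P_s\times P_s,\\
1/(4|P_s|)&\text{on }P_s\times E_s,\\
1/|Q_s|&\text{on }Q_s\times Q_s,\\
2/|Q_s|&\text{on }Q_s\times O_s.
\end{cases}$$
Deleting $O$ leaves an operator of norm $1$. The remaining part of $\mathcal K$ has squared Hilbert–Schmidt norm
$$2\sum_s\Big(\frac{|E_s|}{16|P_s|}+\frac4{|Q_s|}\Big)<1.$$
The kernel is connected because $E_s$ meets $O_{s+1}$ for $s<N$. Its norm $\rho$ therefore satisfies $1<\rho<2$.

Apply (8), rescale the total mass to one, and arrange the steps on $[0,1]$. This gives a graphon $W$ with $\mu(O)=1-1/\rho<1/2$. All masses are rational, so for some $q_0$ every $q$-equipartition with $q_0\mid q$ refines the steps.

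A greedy run on such a coarsening is a greedy run for $\mathcal K$ that deletes cells of equal mass. We analyze it in the original units of mass. Write the current top eigenvalue as $1+g$. The loss of bandwidth is then $\mu(O)-\mu(U)=g/\rho$.

**Step 2: Record the eigenvector equations.** Consider a step with $g>0$, and let $f$ be its eigenfunction, normalized as in (3). Let $a_s$ be the mass already deleted from $P_s$. The function $f$ is constant on the surviving part of each $P_s$ and each $Q_s$. Call these values $\xi_s$ and $\xi'_s$, setting them to zero when the part is empty. The eigenvector equations imply
$$(g|P_s|+a_s)\,\xi_s\le\frac14\int_{E_s}f,\qquad g|Q_s|\,\xi'_s\le2, \tag{13}$$
$$f(o)\le\frac14\sum_{s:\,o\in E_s}\xi_s+2\xi'_r\qquad(o\in O_r). \tag{14}$$

No cell of $Q_s$ is deleted while $g>0$. At a first such deletion we would have $\xi'_s=1$ and $g|Q_s|=2\int_{O_s}f$. Some $o\in O_s$ would then survive and satisfy $(1+g)f(o)\ge2$. This contradicts $f\le1$ and $1+g<2$.

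We will also use a two-dimensional test. Suppose that $X$ and $X'\subset O$ are disjoint surviving sets, with $\mathcal K=\alpha$ on $X\times X$ and $\mathcal K=\beta$ on $X\times X'$. Compressing $z-\mathcal K$ to their normalized indicators and taking the determinant gives
$$z(z-\alpha|X|)\ge\beta^2|X||X'|\qquad(z\ge1+g). \tag{15}$$
With $X=Q_s$ and $z=1+g$, this shows that, while $g>0$,
$$\text{the surviving mass of }O_s\text{ is at most }g|Q_s|. \tag{16}$$

**Step 3: Reduce to a claim about the order of deletion.** Put $\gamma_s=b^{-4s-1}$. We will prove:

> **Claim.** For every $r$, no cell of $O_r$ is deleted at a step with $g\ge\gamma_r$.

First we show that, as long as the Claim has not been violated,
$$g<\gamma_s\quad\Longrightarrow\quad a_s\ge\frac{|E_s|}{16}-\frac2b. \tag{17}$$
Since $a_s$ only increases, it suffices to consider the first moment at which $g<\gamma_s$. At that moment $E_s\subset O_{\ge s}$ is intact. We may assume $a_s<|E_s|/16\le N$. Applying (15) to the surviving part of $P_s$ and to $E_s$, with $z=1+\gamma_s$, gives
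$$(1+\gamma_s)\Big(\frac1b+a_s\Big)\ge\Big(1-\frac{a_s}{|P_s|}\Big)\frac{|E_s|}{16}.$$
This proves (17), because $N^2/|P_s|+N\gamma_s\le1/b$.

**Step 4: Prove the Claim.** At a first violation, we have $g\ge\gamma_r$ and $f(o)=1$ for some $o\in O_r$. Let $t\ge1$ be the smallest integer with $g\ge b^{-4t-3}$. Then $t\le r$, and the following bounds hold.

- For $s<t$, we have $g<b^{-4s-3}$. Thus (17) applies, and by (16) at most $1/b$ of the mass of $O_s$ survives.
- For $s>t$, (13) gives $\xi_s\le N/(4b)$ and $\xi'_s\le2/b$.
- Since $g\ge\gamma_r$, (13) also gives $\xi'_r\le2/b$.

By (14), both for $v=o$ and for every $v\in O_{>t}$,
$$f(v)\le\frac14\sum_{s\le t:\,v\in E_s}\xi_s+N^{-2}. \tag{18}$$

Let $Z=\max_{s\le t}\xi_s/w(t-s)$. We show that $Z\le1$. Otherwise, since $\xi_t\le1$, the maximum is attained at $s=t-x$ for some $x\ge1$. Combine (13) and (17), and split the integral over $E_s$ into three parts:

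- on $O_{<t}$, use the bound on the surviving mass;
- on $O_t$, use $f\le1$ and Lemma 3(i);
- on $O_{>t}$, use (18).

For large $N$, this gives
$$|E_s|\,\xi_s\le4p(x)+\sum_{s'\le t}|E_s\cap E_{s'}\cap O_{>t}|\,\xi_{s'}+\frac5N.$$
Move the term $s'=s$ to the left and apply (12). Bound the other terms using $\xi_{s'}\le Zw(t-s')$, Lemma 3(ii) and (11). Together with (10), this yields
$$\Big(1+\frac\kappa4h_x^2\Big)Zw(x)\le\frac{w(x)}2+\frac\kappa4h_x^2\,Zw(x)+\frac5N.$$
Since $w(x)\ge N^{-1/2}$, we get $Z\le1/2+5/\sqrt N<1$, a contradiction.

Hence $Z\le1$. Now (18) and Lemma 3(iii) give $f(o)\le3/4+N^{-2}<1$. This contradicts $f(o)=1$ and proves the Claim.

**Step 5: Count the samples.** Once $g<\gamma_N$, (17) and (12) show that the deleted mass is at least
$$\sum_{s=1}^N\Big(\frac{|E_s|}{16}-\frac2b\Big)\ge\frac\kappa{64}\sum_{x=0}^{N-1}h_x^2\ge cN\log^2N,$$
whereas $O$ has mass $N$.

Given small $\eta$, choose the largest $N$ with $\gamma_N=N^{-16N-4}\ge2\eta$. Then $\log N\ge\frac12\log\log(1/\eta)$. Reaching $\mu(O)-\eta$ requires $g\le\rho\eta<\gamma_N$, so the asserted lower bound follows. In particular, the empty set does not reach this value, so $\mu(O)>\eta$. ∎

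### C.3 Proof of Theorem 3(b)

Put $d=8\delta$ and $r=\lfloor1/(64d\eta)\rfloor\ge1$. Form a symmetric matrix $M$ with $2r$ diagonal blocks of size $d$, all of whose entries are $1/d$. Add a node $o$, joined to every other node by the entry $1/(4rd)$. All remaining entries are zero.

The Perron eigenvalue satisfies $\rho(\rho-1)=1/(8rd)$, so $1<\rho<2$. The Perron vector equals $1$ on the blocks and $1/(2\rho)$ at $o$. Taking $\alpha=d$ in (8) gives weights in $[0,1]$ and minimum degree at least $d/8=\delta$. In this graph, $\mu(\{o\})=1-1/\rho<1/2$.

During the first $r$ steps, an intact block keeps the top eigenvalue of the surviving part of $M$ at least $1$. The row of $o$ sums to $1/2$, so $f_t(o)\le1/2$ and $o$ is not chosen.

After at most $r$ steps, at least $r$ blocks remain intact. Compressing to their union and $o$ shows that the top eigenvalue $1+g$ satisfies $g(1+g)\ge1/(16rd)$. The loss of bandwidth is therefore
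$$\frac g\rho>\frac1{64rd}\ge\eta.$$
Thus $\mu(\{o\})>\eta$, and more than $r\ge1/(1024\,\delta\eta)$ steps are needed. ∎

## D Proof from Section 5

*Proof of Thm. 4.* Let $W_q$ be the graphon induced by $G_q$, with degree function $d_q$ and normalized operator $T_q$. For a symmetric kernel $F$ with $|F|\le1$, the integral operator satisfies $\|F\|_{\rm op}^4\le4\|F\|_\square$ (Lovász, 2012, Ch. 8). Hence $W_q\to W$ in operator norm and $d_q\to d$ in $L^2$.

These degrees are at least $d_0$, so $d_q^{-1/2}\to d^{-1/2}$ in $L^2$, with a uniform bound. The kernel of $T_q-T$ is
$$\frac{W_q(u,v)-W(u,v)}{\sqrt{d_q(u)d_q(v)}}+W(u,v)\left(\frac1{\sqrt{d_q(u)d_q(v)}}-\frac1{\sqrt{d(u)d(v)}}\right).$$
The first term tends to zero in operator norm and the second in Hilbert–Schmidt norm. Consequently,
$$\sup_U|\mu_{W_q}(U)-\mu_W(U)|\le\|T_q-T\|\longrightarrow0. \tag{19}$$
On unions of intervals of the $q$-equipartition, $\mu_{W_q}$ agrees with the certified bandwidth in $G_q$.

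Choose such unions $O_q$ with $|O_q\triangle O|\to0$. The kernel of $T$ is bounded, so $\mu_W(O_q)\to\mu_W(O)$. Also $|O|>0$, since $\mu_W(\emptyset)=0$. For large $q$ we therefore have
$$|O_q|\le2|O|,\qquad\mu_{W_q}(O_q)\ge\lambda+2\eta/3.$$
Apply Thm. 1 to $G_q$ with bandwidth $\lambda+\eta/3$, margin $\eta/3$ and $k=q|O_q|$. We have $1-\lambda-\eta/3\ge\frac23(1-\lambda)$, and the degree term tends to zero. This proves the bound on $|U^{(q)}|$.

Finally, $\mu_{W_q}(U^{(q)})\ge\lambda+\eta/3$ by construction. By (19), both $\mu_W(U^{(q)})$ and $\mu_{W_n}(U^{(q)})$ are at least $\lambda+\eta/4$ once $q$ and $n$ are large. Enlarging $U^{(q)}$ to the intervals of $G_n$ that meet it can only increase its certified bandwidth. ∎
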